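# LOWER BOUNDS FOR THE FACTOR OF TWO MATCHING HEURISTIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factor of two heuristic of Supowit, Plaisted and Reingold matches n vertices whose distances obey the triangle inequality. At each level it joins the odd clusters that are closer than a threshold, namely twice the least distance between odd clusters. Its worst case ratio was stated to be at most 8, and at most 7 with sorting. We show that both bounds are incorrect. The ratio of either version is ½ lg n + O(1), and the lower bound is attained in the Euclidean plane.

We then determine how far a different choice of thresholds can improve the method. If each threshold is a deterministic function of n and the least distances seen so far, the best possible ratio is (1 + o(1)) ln n / ln ln n. With sorting and a suitable random factor the expected ratio is less than 2. No choice of thresholds gives the sorted heuristic a smaller constant.

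## INTRODUCTION

Let G be a complete graph on an even number n of vertices, with positive edge lengths obeying the triangle inequality. Write OPT(G) for the least cost of a perfect matching, and K for the quotient of the greatest and least edge lengths. The ratio R(n) of a heuristic is the supremum of its cost divided by OPT(G), over all such G and all choices that the heuristic leaves unspecified.

Reingold and Tarjan [8] proved that the greedy heuristic has ratio Θ(n^{lg(3/2)}). Supowit, Plaisted and Reingold [9] did much better by collapsing vertices into supernodes and letting later paths cross the even supernodes free of charge. Their hyper-greedy heuristic has ratio about 2 log₃ n. For their factor of two heuristic they gave examples with ratio near 4 and an argument for an upper bound of 8. With sorting, the figures were 3 and 7.

A ratio of 2 was later obtained by the primal-dual method of Goemans and Williamson [3], which Gabow and Pettie [2] implemented in time O(n²). The account of earlier work in [3] credits [9] only with the logarithmic bound, so the constant bounds may have been doubted. We know of no published counterexample, although we have not had access to Plaisted's journal article [7]. There is also some reason to expect a constant, since Gupta and Kumar [4] proved one for the closely related "gluttonous" algorithm for Steiner forests.

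We consider three versions of the method, in order of increasing freedom.

First, the factor is a fixed integer λ ≥ 2. We show that the ratio is (1 − 1/λ) log_λ n + O(λ), with or without sorting. For λ = 2 there are 2¹⁸ points in the plane on which it exceeds 8.

Second, the factor may change from level to level, as any deterministic function of n and the least distances found so far. For every such rule we construct points in the plane with ratio at least (1 − o(1)) ln n / ln ln n. This is best possible, including the leading constant.

Third, the thresholds are unrestricted. With sorting the ratio is always at least 2 − 6/n, and a random factor achieves 2 − 2/n in expectation. This does not improve on [2, 3]. It does show that the second lower bound depends on determinism, and that changing one line repairs the heuristic of [9].

## THRESHOLD HEURISTICS

At level i the vertices are partitioned into *supernodes*, called odd or even according to their cardinality. At level 0 each vertex is a supernode. Let G_i be G with each supernode contracted, and let d_i be the shortest path distance in G_i. A *threshold heuristic* does the following for i = 0, 1, …, until no odd supernode remains.

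1. Find the least distance ℓ_i in G_i between two distinct odd supernodes.
2. Choose a threshold τ_i > ℓ_i.
3. Form the graph on the odd supernodes in which A and B are adjacent when d_i(A, B) < τ_i. Choose a spanning tree of each component, and call the resulting forest F_i. Each edge of F_i stands for a shortest path of G_i.
4. Unite the supernodes of each tree into one supernode of level i + 1. Even supernodes of level i are kept unchanged.

The heuristic uses *sorting* if the trees in step 3 are minimum spanning trees with respect to d_i. A sorted run is one of the permitted unsorted runs, so lower bounds need only be proved with sorting. The choice τ_i = 2ℓ_i gives the two factor of two heuristics of [9]. Every level joins at least two supernodes, so there are fewer than n levels.

The matching is recovered from the last level down. We keep a multiset J of edges of G, initially empty. Call a supernode *deficient* if its cardinality and the sum of the J-degrees of its vertices differ in parity. None of the final supernodes is deficient.

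Suppose that no supernode of level i + 1 is deficient. Then each tree of F_i contains an even number of deficient supernodes, so it has a unique set of edges with odd degree at exactly those supernodes. (These are the edges used by the flower heuristic of [9].) We add the corresponding paths to J, after which no supernode of level i is deficient.

In the end every vertex has odd degree, so J contains n/2 edge-disjoint paths whose ends pair off the vertices. These pairs are the output. In particular, suppose that every nontrivial tree consists of two single vertices whose path is the edge between them. Then the output is just the set of those edges.

Let T_i be the total length of F_i.

**Lemma 1:** The output costs at most Σ T_i. Moreover, ℓ_{i+1} ≥ τ_i.

**Proof:** Each forest edge is used at most once, so the first statement follows from the triangle inequality.

For the second, take a simple path of G_{i+1} between two odd supernodes. Both of its ends come from trees of F_i, possibly trivial ones. Follow it until it first reaches another supernode that comes from a tree. The supernodes passed on the way are even supernodes of level i. This part of the path is therefore a path of G_i between odd supernodes in different trees, and its length is at least τ_i. QED Lemma 1

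## FIXED FACTORS

In this section τ_i = λℓ_i. We first describe a family of examples that will be used twice, and then show that no input is much worse.

### Ladders

The recursion below is modeled on that of Reingold and Tarjan [8]. The difference is that gaps will be compared with the length of a block after its own gaps have been contracted.

Fix L₀ > 0 and integers r₀, …, r_{k−1} ≥ 2, and put L_{j+1} = r_j L_j. A *0-block*, or *bar*, is a pair of points at distance L₀ on a horizontal line. A *(j+1)-block* consists of r_j j-blocks placed from left to right on the line. The facing endpoints of two consecutive ones form a *j-gap*. Gaps have positive lengths, to be chosen later, and different j-gaps may have different lengths.

A *ladder* has two rows, a k-block and a vertical translate of it. Its two left corners form a k-gap, as do its two right corners. Here is a ladder with k = 2 and r₀ = r₁ = 2, the bars drawn double:

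```
o===o--o===o------o===o--o===o
|                            |
o===o--o===o------o===o--o===o
```

A ladder has 4L_k/L₀ points. The bars form a perfect matching of cost 2L_k, and the gaps form another perfect matching. For j < k, the number of j-gaps in each row is

(1)  (1 − 1/r_j) L_k/L_j.

**Lemma 2:** Let the input be a set of points in the plane containing a ladder, and let 0 ≤ j ≤ k. Suppose that the supernodes meeting the ladder are its j′-gaps for j′ < j, and its remaining points taken singly. Let b be a number such that

- (a) every j-gap is shorter than b, and
- (b) b does not exceed L_j, the length of any j′-gap with j′ > j, or the distance from the ladder to any other input point.

Then two odd supernodes of the ladder are at distance less than b in the contracted graph if and only if they form a j-gap. In that case the gap is the unique shortest path between them.

**Proof:** A path shorter than b cannot leave the ladder. For a point p of the ladder, let φ(p) be its abscissa minus the total length of the contracted gaps to its left in its own row. The function φ is constant on supernodes. Since the rows are vertical translates, every edge pp′ has length at least |φ(p) − φ(p′)|. Hence every path is at least as long as the difference in φ between its ends. The odd supernodes are the endpoints of the j-blocks, and φ increases by exactly L_j across a j-block.

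*Case 1:* j < k. The rows are at least b apart, so a path shorter than b stays in one row. Two odd supernodes of a row that do not form a j-gap have between them a whole j-block or a j′-gap with j′ > j. They therefore differ in φ by at least b.

A j-gap uv has length |φ(u) − φ(v)|. At every other supernode of the row, φ lies outside the closed interval between φ(u) and φ(v). Thus every other path from u to v is longer.

*Case 2:* j = k. The odd supernodes are the four corners. A left corner and a right corner differ in φ by L_k ≥ b. Every path between the rows contains an edge at least as long as a k-gap, so each k-gap is the unique shortest path between its ends. QED Lemma 2

### A Bad Example

Let λ ≥ 2 be an integer and let 0 < ε < 1/(2λ). Take L₀ = 1 and all r_j = λ, so that L_j = λ^j. Put

p_j = λ^{j−1} − ε,  g_j = λ^j − (λ + 1)ε.

For j < k, the leftmost j-gap in each row has length p_j and the other j-gaps have length g_j. The two k-gaps have length p_k. Note that

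0 < p_j < g_j < λp_j < p_{j+1} < L_j.

We claim that level j joins exactly the j-gaps. If this is true of the earlier levels, Lemma 2 applies with b = p_{j+1}. It gives ℓ_j = p_j, so τ_j = λp_j, and the claim follows. No distance between odd supernodes equals the threshold, and there is no choice of trees or paths. With or without sorting, the output is the set of all gaps.

By (1), as ε → 0 the cost of the output tends to

2[ k(1 − 1/λ)λ^k − Σ_{0≤j<k} (λ^j − λ^{j−1}) + λ^{k−1} ] = 2k(1 − 1/λ)λ^k + 2/λ.

The bars cost 2λ^k. For small ε, the ratio on these 4λ^k points therefore exceeds (1 − 1/λ)k.

For an arbitrary even n ≥ 4, take k = ⌊log_λ(n/4)⌋. Arrange the remaining points in pairs of a common tiny length, far from the ladder and from each other. One extra level at the start disposes of them, and the strict inequality is preserved.

For λ = 2 the ratio exceeds 7 at n = 2¹⁶ and exceeds 8 at n = 2¹⁸.

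The example also shows where the argument of [9] fails. That argument assigns each optimal edge to a level, and charges it geometrically decreasing amounts for the levels below, because the forest edges there are shorter. In a ladder, the forest edges met by an optimal path become more numerous as fast as they become shorter. Nearly every level costs about half as much as all the bars together.

### The Upper Bound

Fix an optimal matching M, of cost W. For each edge AB of each forest F_i, choose a vertex of A and a vertex of B, and join them by a new edge of length zero, called a *link of level i*. The links form a forest. The supernodes of level i are the components formed by the links of lower levels. Every link of level i or higher has both ends in odd supernodes of level i.

List the links by level, in any order within a level. A link is *closing* if its ends are already connected by M and the earlier links. Otherwise it is *merging*. Let z_i and μ_i be the numbers of closing and merging links of level i.

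Our strategy is to show that closing links account for only O(λW), and then to count the merging links. The next lemma adapts the charging argument of Gupta and Kumar [4, Section 3.3], in which long edges are deleted from an optimal forest as cycles form in it. We have not tried to make the constant small.

**Lemma 3:** For every threshold heuristic, Σ ℓ_i z_i ≤ 128W.

**Proof:** Number the closing links backwards as c₁, …, c_Z, so that c₁ is the last. We may assume Z ≥ 1. Put σ_N = ℓ_i, where i is the level of c_N. By Lemma 1, σ₁ ≥ σ₂ ≥ … ≥ σ_Z.

Let X_N consist of M and all links except c₁, …, c_N. Let Y_N be X_N with its links contracted. A node of Y_N is a *terminal* if it contains an end of one of c₁, …, c_N. These N links form a forest on the terminals.

Let s(N) be the least length of a subgraph of Y_N that connects the two ends of c_j for every j ≤ N. By induction along the list of links, the ends of every closing link are connected by M and merging links. Hence s(N) exists and is at most W.

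**Claim 1:** Distinct terminals are at distance at least σ_N in Y_N.

**Proof:** Let i be the level of c_N. Take a path of X_N, shorter than ℓ_i, whose ends are among the ends of c₁, …, c_N. Cut it at every vertex that lies in an odd supernode of level i. Each piece is either a single link of level at least i, or is made of edges of M and links of levels below i.

A piece of the second kind gives a walk in G_i of length less than ℓ_i, so its ends lie in the same supernode of level i. They are then connected by links of levels below i, all of which belong to X_N. Thus the ends of the whole path are connected by links of X_N, and they lie in the same node of Y_N. QED Claim 1

**Claim 2:** If N ≤ Z is even, then s(N) − s(N/2) ≥ Nσ_N/128.

**Proof:** Let Q attain s(N). It is a forest all of whose leaves are terminals, and there are at most 2N terminals. Cutting Q at the terminals and at the nodes of degree three or more divides it into fewer than 4N paths. We call these *segments* and treat them as single edges.

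Call a segment *short* if its length is less than σ_N/32, and *long* otherwise. The union S of the short segments has length less than Nσ_N/8.

Call a terminal *crowded* if S connects it to another terminal. Regard the edges of S as intervals. By Claim 1, the open balls of radius σ_N/2 in S about the crowded terminals are disjoint, and each contains length at least σ_N/2. So at most N/4 terminals are crowded.

Let D = {c_{N/2+1}, …, c_N}. The graph Q ∪ D has cycle rank N/2, since Q is a forest that connects the ends of each link of D.

The graph S ∪ D has cycle rank at most N/4. To see this, shrink each tree of S to a point, which does not change the cycle rank. Apart from isolated points, the result is obtained from the forest D by identifying crowded terminals. This takes at most N/4 identifications of two nodes, and each raises the cycle rank by at most one.

Now extend a maximal forest of S ∪ D to a maximal forest of Q ∪ D. It omits N/2 edges, at most N/4 of which lie in S ∪ D. Hence at least N/4 long segments can be removed from Q ∪ D without changing which terminals are connected. Contracting D then gives a subgraph of Y_{N/2} that is admissible for s(N/2). Its length is at most s(N) − (N/4)(σ_N/32). QED Claim 2

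Claim 1 gives σ₁ ≤ s(1). Using this for the first term below, and Claim 2 for the others, we obtain a telescoping sum:

Σ ℓ_i z_i = Σ_{N≤Z} σ_N ≤ Σ_{j≥0, 2^j≤Z} 2^j σ_{2^j} ≤ 128W.

QED Lemma 3

Now let τ_i = λℓ_i, where λ > 1 is any real number. A *group* of level i is a component of the graph formed by M and the links of levels below i. It is a union of supernodes and has an even number of vertices. Call it *live* if it contains an odd supernode, in which case it contains at least two. Let m_i be the number of live groups. This number is zero when the heuristic stops.

The links of level i unite the m_i live groups into m_i − μ_i groups, and only these can be live at level i + 1. Thus μ_i ≤ m_i − m_{i+1}. With τ_{−1} = 0, summation by parts gives

(2)  Σ T_i ≤ Σ τ_i(μ_i + z_i) ≤ Σ m_i(τ_i − τ_{i−1}) + Σ τ_i z_i.

Call a live group of level i *heavy* if its edges from M have total length at least τ_i, and *light* otherwise. The number y_i of heavy groups is at most min(n/2, W/τ_i).

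We claim that there are at most z_i light groups. In each light group choose two odd supernodes. Their distance is less than τ_i, so they are adjacent in the graph of step 3. Now z_i equals the decrease in the number of supernodes at level i minus the decrease in the number of groups. It therefore does not depend on the spanning trees chosen or on the order of their edges. The chosen pairs are disjoint, so we may compute z_i from spanning trees that contain them all. Each pair then gives a closing link, which proves the claim.

Hence m_i ≤ y_i + z_i. From (2) and Lemma 3,

(3)  Σ T_i ≤ Σ y_i(τ_i − τ_{i−1}) + 2 Σ τ_i z_i ≤ Σ y_i(τ_i − τ_{i−1}) + 256λW.

In the remaining sum, the levels with τ_i ≤ 2W/n contribute at most W altogether. Those with τ_i > W contribute nothing. The other levels are consecutive, and the first of them contributes at most W.

Each later one contributes at most W(1 − 1/x_i), where x_i = τ_i/τ_{i−1}. By Lemma 1, x_i ≥ λ. The function (1 − 1/x)/ln x decreases for x > 1, so

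1 − 1/x_i ≤ (1 − 1/λ) log_λ x_i.

The product of these x_i is at most n/2, so these levels contribute at most W(1 − 1/λ) log_λ n. Combining this with (3), Lemma 1 and the example, we have

**Theorem 1:** For every real λ > 1, the heuristic with τ_i = λℓ_i, with or without sorting, satisfies

R(n) ≤ (1 − 1/λ) log_λ n + 256λ + 2.

If λ is an integer, then for every even n ≥ 4 there are n points in the Euclidean plane on which its ratio exceeds (1 − 1/λ)⌊log_λ(n/4)⌋. In particular, both factor of two heuristics have R(n) = ½ lg n + O(1).

The upper bound uses only that each path of F_i is shorter than τ_i. It therefore also covers implementations that do not choose shortest paths.

## BLIND RULES

Theorem 1 suggests letting the factor grow with n. With λ = ln n/(ln ln n)² the ratio is at most (1 + o(1)) ln n / ln ln n. One might hope to gain more by mixing small factors with large ones.

Call a rule for step 2 *blind* if τ_i is a deterministic function of n and ℓ₀, …, ℓ_i. No other restriction is placed on the function. We show that no blind rule does asymptotically better than the single factor above.

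The idea is to include in the input a few isolated pairs of points, which dictate the values ℓ_i. The thresholds are then known in advance. If they ever make a large jump, we use an input that is bad for spanning trees. If they do not, we fit a ladder to them.

Fix a blind rule and a large even n. All estimates below are uniform in the rule. Put

ε = 1/ln ln n,  q = 1 + ε,  Λ = ln n.

Let a₀ = 1. Given a₀, …, a_i, let t_i be the threshold that the rule chooses when ℓ₀ = a₀, …, ℓ_i = a_i. Let a_{i+1} be the least integral power of q that is at least t_i. Then

(4)  a_i ≤ a_{i+1}/q < t_i ≤ a_{i+1}.

**Case 1:** For some i we have a_i ≤ n² and a_{i+1} > Λa_i.

Put a = a_i, g = Λa/4 and m = n/2 − i. By (4), a < g and 2g < t_i. Also i ≤ log_q n² = o(n).

We use a form of Papadimitriou's example for the spanning tree heuristic, which is reported in [9]. Inscribe in a circle a convex polygon with 2m sides, of lengths

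g, a, g, a, …, g, a, g, 2g

in cyclic order, each subtending its minor arc. A suitable radius exists, because the sum of the central angles exceeds 2π at radius g and tends continuously to zero as the radius grows.

A diagonal is longer than every side on its shorter arc. So the least distance between vertices of the polygon is a, and their unique minimum spanning tree is the boundary without the side of length 2g.

Add i pairs of points, of lengths a₀, …, a_{i−1}. Place the pairs and the polygon more than t_i apart from one another.

By (4) and induction, each level j < i has ℓ_j = a_j and joins only the pair of length a_j. Level i has ℓ_i = a and τ_i = t_i > 2g. With sorting it builds the minimum spanning tree of the polygon. This tree is a path, and the output contains its alternate edges, which are the m sides of length g.

The other sides, together with the added pairs, form a matching of cost at most (m − 1 + i)a + 2g ≤ (n + Λ)a/2. The ratio is therefore at least

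(Λ/4)(n − 2i)/(n + Λ) = (¼ − o(1)) ln n,

which exceeds ln n / ln ln n for large n.

**Case 2:** We have a_{i+1} ≤ Λa_i whenever a_i ≤ n².

Then for 1 < x ≤ n², the first term of the sequence (a_i) that is at least x is at most Λx. Put

ρ = Λ/ε + 1,  k = ⌊log_ρ(ε²n/4)⌋ = (1 − o(1)) ln n / ln ln n.

Let L₀ = b₀ = a₁, so that 1 < L₀ ≤ Λ. For j < k, let b_{j+1} be the first term of the sequence that is at least L_j/ε, and put

r_j = ⌈b_{j+1}/L_j⌉,  L_{j+1} = r_j L_j.

By induction, L_j ≤ Λρ^j ≤ Λn. Indeed, this bound implies L_j/ε ≤ n², and hence r_j ≤ ρ. Also L_{j+1} < b_{j+1} + L_j ≤ qb_{j+1}. Thus

(5)  1/ε ≤ r_j ≤ ρ  and  b_j ≤ L_j ≤ qb_j.

Build the ladder with these parameters in which every j-gap has length g_j = b_j/q. The b_j are increasing powers of q, so g_{j+1} ≥ b_j. Also g₀ ≥ a₀. The ladder has ν = 4L_k/L₀ ≤ 4ρ^k ≤ ε²n points.

Define h by a_h = b_k. Then h ≤ log_q(Λn) = o(n). The input consists of the following pieces, placed more than a_h apart:

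- h pairs of points, of lengths a₀, …, a_{h−1};
- c = ⌊(n − 2h)/ν⌋ copies of the ladder, where c ≥ 1/(2ε²) for large n;
- fewer than ν/2 further pairs of length 1, which bring the number of points to n.

**Claim 3:** For 0 ≤ i ≤ h, the supernodes of level i with more than one point are exactly the pairs and gaps shorter than a_i. For i < h we have ℓ_i = a_i.

**Proof:** The first statement holds for i = 0. Suppose that it holds for some i < h, and that ℓ₀, …, ℓ_{i−1} are as claimed.

Let j be least with g_j ≥ a_i. It exists because g_k = a_h/q ≥ a_{h−1}. Since b_j is a term of the sequence and exceeds a_i, we have b_j ≥ a_{i+1} ≥ t_i.

By (5), Lemma 2 applies to every copy of the ladder with b = b_j. So the only odd supernodes of a ladder at distance less than b_j are the ends of j-gaps, at distance g_j ≥ a_i. The pair of length a_i has not yet been joined. Hence ℓ_i = a_i and τ_i = t_i.

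Level i therefore joins exactly the remaining pairs and gaps that are shorter than t_i. All their lengths are powers of q, so these are the ones shorter than a_{i+1}. QED Claim 3

After h levels every pair and every gap has been joined, each by its own edge, and these edges form the output. By (1) and (5), for each j < k the j-gaps of one row have total length at least (1 − ε)L_k/q². So the output costs at least

2cL_k · k(1 − ε)/q².

The first h pairs have total length at most a_h(q⁻¹ + q⁻² + …) = b_k/ε ≤ L_k/ε. The further pairs have total length less than ν/2 ≤ 2L_k. Matching the ladders by their bars, we find

OPT ≤ 2cL_k + L_k/ε + 2L_k = 2cL_k(1 + O(ε)).

The ratio is thus at least (1 − O(ε))k. This finishes Case 2, and we have proved

**Theorem 2:** For every blind rule and every sufficiently large even n, there are n points in the Euclidean plane on which the sorted heuristic has ratio at least

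(1 − o(1)) ln n / ln ln n,

where the o(1) term does not depend on the rule. The same lower bound therefore holds for R(n) without sorting. The blind rule τ_i = ℓ_i ln n/(ln ln n)² attains R(n) = (1 + o(1)) ln n / ln ln n, with or without sorting.

## UNRESTRICTED RULES

Finally, let the thresholds be chosen in any way at all, possibly at random or with knowledge of the whole input. We assume sorting throughout this section. For a randomized rule, the cost in the definition of R(n) is the expected cost.

### A Lower Bound

Let n ≥ 4 and 0 < ε < 1. Divide the vertices into sets A and B of size n/2, and choose u ∈ A and v ∈ B. Give length 1 to uv, to the edges from u to the rest of A, and to the edges from v to the rest of B. Give length 1 + ε to the other edges between A and B, and length 2 to all remaining edges. All lengths lie in [1, 2], so the triangle inequality holds. Clearly OPT ≤ (1 + ε)n/2.

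The edges of length 1 form the unique minimum spanning tree. Whatever threshold τ₀ > 1 is chosen, F₀ is this tree and there are no further levels. So J consists of the n − 2 pendant edges, and perhaps uv.

At most one of the paths into which J is divided uses uv. That path contains at most two pendant edges, and its ends are at distance at least 1. The length of every other path equals the distance between its ends. The output thus costs at least n − 3. Letting ε → 0 gives R(n) ≥ 2 − 6/n.

### The Random Factor Method

Let U₀, U₁, … be independent and uniform on (0, 1), and put

τ_i = ℓ_i/U_i.

Given the earlier levels, a length x ≥ ℓ_i falls below the threshold with probability ℓ_i/x. Choosing objects with probability inversely proportional to their cost is a device used by Pitt [6] and Bar-Yehuda [1] for covering problems. Here one random number makes all the choices of a level.

Let n_i be the number of odd supernodes of level i. Let W_i be the least cost, under d_i, of a perfect matching of them. Then W₀ = OPT(G). We put W_i = T_i = 0 once the heuristic has stopped.

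**Lemma 4:** Conditionally on the levels below i,

E[T_i] ≤ (2 − 2/n) E[W_i − W_{i+1}].

**Proof:** Assume that n_i > 0, and fix a minimum spanning tree of the odd supernodes under d_i. With sorting, T_i is the total length of those of its edges that are shorter than τ_i. An edge of length x has x ≥ ℓ_i, so its expected contribution is x · ℓ_i/x = ℓ_i. Hence

E[T_i] = (n_i − 1)ℓ_i.

Next, fix a matching of cost W_i. By the same computation, its edges shorter than τ_i have expected total length (n_i/2)ℓ_i.

Regard this matching as a multigraph on the supernodes of level i + 1. A supernode has odd degree exactly when it is odd. The edges shorter than τ_i have become loops, and deleting them changes no parity. The remaining edges therefore contain edge-disjoint paths that pair off the odd supernodes of level i + 1. Contraction does not increase distances, so W_{i+1} is at most the total length of the remaining edges. Thus

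E[W_i − W_{i+1}] ≥ (n_i/2)ℓ_i.

The lemma follows, since (n_i − 1)/(n_i/2) ≤ 2 − 2/n. QED Lemma 4

Summing over 0 ≤ i < n and applying Lemma 1, we see that the expected cost is at most (2 − 2/n) OPT(G).

### Implementation

We charge unit time for an arithmetic operation or a uniform random number. A minimum spanning tree of a set of nodes under shortest path distances can be found from one generalized Voronoi diagram, in time O(n²) [5]. Hence each level takes time O(n²). So does the recovery of the matching, which handles fewer than n paths of fewer than n edges each.

By Lemma 1, a level i ≥ 1 is executed only if

ℓ₀/(U₀ ⋯ U_{i−1}) ≤ ℓ_i ≤ Kℓ₀.

The partial sums of the variables −ln U_j form a Poisson process of rate 1. So the expected number of levels is at most 1 + ln K. We have proved

**Theorem 3:** Every threshold heuristic with sorting has R(n) ≥ 2 − 6/n, however its thresholds are chosen. With sorting and τ_i = ℓ_i/U_i, the expected cost on every input is at most (2 − 2/n) OPT(G), and the expected running time is O(n²(1 + log K)).

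Theorem 2 does not cover deterministic rules that look at more than the least distances. We leave open whether a deterministic rule that also sees the numbers n₀, …, n_i can have a constant ratio.

## SUMMARY

Table 1 collects the results. The lower bounds in its first four rows hold in the Euclidean plane. The upper bounds hold for all distances obeying the triangle inequality.

| Choice of thresholds | Stated in [9] | Worst case ratio |
|---|---|---|
| Factor of two | between 4 − ε and 8 | ½ lg n + O(1) |
| Factor of two, with sorting | between 3 − ε and 7 | ½ lg n + O(1) |
| Integer factor λ ≥ 2 | | (1 − 1/λ) log_λ n + O(λ) |
| Best blind rule | | (1 + o(1)) ln n / ln ln n |
| Random factor, with sorting | | between 2 − 6/n and 2 − 2/n (expected) |
| Any rule, with sorting | | at least 2 − 6/n |

Table 1. Ratios of threshold heuristics for matching n vertices.
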